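\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\one}{\mathbf 1}

\title{Coherence of Gaussian matrices with banded covariance:\\
an elementary proof of the Gumbel limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\tau$-coherence of an $(n\times p)$ data matrix is the largest absolute
sample correlation between two columns whose indices differ by at least $\tau$.
Boucher, Chauveau and Zani showed that it has Gumbel fluctuations when the rows
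are Gaussian and their covariance consists of a central band bordered by a wider
band of small entries. We give a short, self-contained proof. Of two correlated
columns, we regress the longer one on the shorter one. The triangle inequality
then bounds every probability we need by areas of spherical caps. No moderate
deviation theorem, concentration inequality or Gaussian approximation is used.
The proof also allows a larger dimension and a wider second band.
\end{abstract}

\section{Introduction}

Sample correlation matrices are among the most widely used random matrices in
statistics. When there are far more variables than observations, their largest
entry serves to test independence or bandedness. Under the name of coherence, it
also measures the quality of a sensing matrix. This paper deals with its
limiting law in a Gaussian model, which we now describe.

Let $\X$ be an $(n\times p)$ matrix whose rows are independent with law
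$\mathcal N_p(\mu,\Sigma)$. We write $\Sigma=(r_{kj}\sigma_k\sigma_j)$ with
$\sigma_k>0$ and $r_{kk}=1$. Let $\X^k$ be the $k$-th column, $\overline{\X^k}$
the average of its entries, and $\one_n=(1,\dots,1)\in\R^n$. The sample
correlations are
\[
\rho_{kj}=
\frac{\langle \X^k-\overline{\X^k}\one_n,\ \X^j-\overline{\X^j}\one_n\rangle}
{\|\X^k-\overline{\X^k}\one_n\|\;\|\X^j-\overline{\X^j}\one_n\|}.
\]

\begin{defn}
Given an integer $\tau\ge1$, the $\tau$-coherence of $\X$ is
$L_{n,\tau}=\max_{|k-j|\ge\tau}|\rho_{kj}|$.
\end{defn}

Jiang \cite{J04} found the Gumbel limit of $L_{n,1}$ for independent entries and
$p$ proportional to $n$. Cai and Jiang \cite{CJ11} introduced $L_{n,\tau}$ and
treated Gaussian rows with $r_{kj}=0$ for $|k-j|\ge\tau$, when
$\log p=o(n^{1/3})$. In \cite{CJ12} they handled all growth rates of $p$ for
independent spherical columns, using the exact law of $\rho_{kj}$. Shao and Zhou
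\cite{SZ14} extended the banded result to non-Gaussian rows, to wider bands and
to $\log p=o(n^{1/2})$. For other covariance structures, high-dimensional central
limit theorems offer another approach when $\log p=o(n^{1/5})$; see
\cite{JP23,HJPQ26}.

Boucher, Chauveau and Zani \cite{BCZ21} added a transition band, governed by an
integer $K\ge 0$ and a number $\epsilon_n\in(-1,1)$. In their model the
correlations $r_{kj}$ with $|k-j|<\tau$ are unspecified, and
\begin{equation}\label{model}
r_{kj}=
\begin{cases}
\epsilon_n&\text{if }\tau\le|k-j|\le\tau+K,\\
0&\text{if }|k-j|>\tau+K.
\end{cases}
\end{equation}
Their proof\footnote{All comparisons refer to the arXiv text \cite{BCZ21}.}
replaces correlations by inner products and applies the Chen--Stein method
\cite{AGG89}. It examines more than twenty configurations of two pairs of
indices, and it imports four lemmas from \cite{CJ11} and one from \cite{J04}.
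One could also bound the transition band separately and apply
\cite[Theorem~2.3]{SZ14} with bandwidth $\tau+K+1$. That moves the work into
\cite{SZ14}, which relies on moderate deviations for standardized and
self-normalized sums.

Our aim is a proof that needs none of these results. It rests on two
observations.
\begin{itemize}
\item By symmetry, we may assume at the cost of a factor $2$ that a given one of
two columns is the longer. If we regress it on the shorter one, the random norms
disappear from the estimates. A single deterministic inequality,
\eqref{key} below, then controls both the transition band and the joint
exceedances.
\item Pairs within \emph{twice} the total bandwidth can be discarded at the
outset. After this, any two interacting pairs have the same independence
structure, so that one estimate covers them all.
\end{itemize}

The other ingredients are borrowed. Poisson approximation for this problem goes
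back to \cite{J04}, the removal of nearly collinear variables to \cite{CJ11}, and
the use of the exact spherical law to \cite{CJ12}. A first moment bound for the
transition band, with the same exponent as ours, is in \cite{BCZ21}. Gaussian
regression is classical, and a two-term bound of the same shape as
Lemma~\ref{comp}(ii), for unnormalized inner products, is quoted in \cite{BCZ21}
from \cite[Lemma~6.11]{CJ11}.

Section~\ref{results} states the theorem and Section~\ref{proofs} derives it from
three lemmas, which are proved in Section~\ref{tech}. For simulations we refer to
\cite[Section~3]{BCZ21}. The quantities $p,\tau,K,\mu,\Sigma$ may depend on $n$,
and all limits are taken as $n\to\infty$.

\section{Main result}\label{results}

As in \cite{CJ11,BCZ21}, only a small fraction of the variables may be nearly
collinear with another one.

\begin{defn}
For $\delta\in(0,1)$, let $\Gamma_{p,\delta}$ be the set of indices
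$k\in\{1,\dots,p\}$ such that $|r_{kj}|>1-\delta$ for some $j\ne k$.
\end{defn}

\begin{thm}\label{main}
In the model \eqref{model}, suppose that $p\to\infty$ and that:
\begin{description}
\item[Hyp 1:] $\log p=o(n^{1/2})$;
\item[Hyp 2:] $\tau=o(p^s)$ for every $s>0$;
\item[Hyp 3:] $|\Gamma_{p,\delta}|=o(p)$ for some $\delta\in(0,1)$;
\item[Hyp 4:] $\epsilon_n\sqrt{n/\log p}\to\gamma$, where $|\gamma|<2-\sqrt2$;
\item[Hyp 5:] $K=O(p^\nu)$, where $0<\nu<\frac12\gamma^2-2|\gamma|+1$.
\end{description}
Then, for every $y\in\R$,
\[
\fP\left(nL_{n,\tau}^2-4\log p+\log\log p\le y\right)\longrightarrow
\exp\left(-\frac{e^{-y/2}}{\sqrt{8\pi}}\right).
\]
\end{thm}

This contains \cite[Theorem~2.1]{BCZ21}, which has the same conclusion under the
stronger conditions
\[
\log p=o(n^{1/3}),\qquad
\nu<\min\left(\frac13\Big(\frac12\gamma^2-2|\gamma|+1\Big),\
\frac{\delta^2(2-\delta)^2}{36}\right).
\]
In particular, the admissible width of the transition band does not depend on
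$\delta$. The range in Hyp~1 is the one obtained in \cite{SZ14} without a
transition band. Its exponent cannot be increased, even for $\Sigma=I_p$
\cite[Corollary~2.2]{CJ12}.

\section{Proof of the main result}\label{proofs}

We first remove the pairs that do not contribute to the maximum. We then apply a
Poisson approximation to the remaining ones.

\subsection{Notations}

Fix $y\in\R$, take $n$ large, and put
\[
t=\sqrt{\frac{4\log p-\log\log p+y}{n}},\qquad m=\tau+K.
\]
Then $t\to0$ and $|\epsilon_n|/t\to|\gamma|/2$. The hypotheses also give $\nu<1$
and $m=O(p^\nu)$.

A \emph{pair} is a two-element subset $\alpha=\{k,j\}$ of $\{1,\dots,p\}$, and
$A_\alpha$ is the event $\{|\rho_{kj}|>t\}$. We use three sets of pairs:
\begin{itemize}
\item $I_K=\{\{k,j\}:\ \tau\le|k-j|\le m\}$;
\item $I_0=\{\{k,j\}:\ |k-j|>m\}$;
\item $\Lambda=\{\{k,j\}:\ |k-j|>2m\text{ and }k,j\notin\Gamma_{p,\delta}\}
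\subset I_0$.
\end{itemize}
At most $p\,(2m+|\Gamma_{p,\delta}|)=o(p^2)$ pairs lie outside $\Lambda$. Hence
\begin{equation}\label{card}
|I_K|\le(K+1)p=O(p^{1+\nu}),\qquad |I_0\setminus\Lambda|=o(p^2),\qquad
|\Lambda|\sim p^2/2.
\end{equation}

\subsection{Auxiliary variables}

Let $Y^k=(\X^k-\overline{\X^k}\one_n)/\sigma_k$. This is the orthogonal
projection of $\X^k/\sigma_k$ on $\one_n^\perp$, a space which we identify
isometrically with $\R^{n-1}$. The vectors $Y^k$ are thus centered and jointly
Gaussian, and the cross-covariance matrix of $Y^k$ and $Y^j$ is $r_{kj}$ times
the identity. In particular, two groups of these vectors are independent whenever
all correlations $r_{kj}$ between the groups vanish. With $U^k=Y^k/\|Y^k\|$, we
have $\rho_{kj}=\langle U^k,U^j\rangle$.

Let $U$ be uniform on the unit sphere of $\R^{n-1}$, let $e$ be a unit vector,
and define
\[
Q(x)=\fP(|\langle e,U\rangle|>x),\qquad x\in\R.
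\]
By rotation invariance, $Q$ does not depend on $e$. Conditioning on $U^k$
therefore gives
\begin{equation}\label{null}
\fP(|\rho_{kj}|>x)=Q(x)\qquad\text{whenever }r_{kj}=0.
\end{equation}
The first lemma evaluates $Q$. The second one, which is not asymptotic, bounds
the probabilities for correlated columns in terms of $Q$.

\begin{lem}\label{tail}
We have $Q(t)\sim\dfrac{e^{-y/2}}{\sqrt{2\pi}\,p^2}$. If $c_n\to c\in(0,\infty)$,
then $Q(c_nt)=p^{-2c^2+o(1)}$.
\end{lem}

\begin{lem}\label{comp}
Let $j,v$ be indices with $|r_{jv}|\le r<1$.
\begin{enumerate}
\item[(i)] We have $\fP(|\rho_{jv}|>t)\le2\,Q\Big(\dfrac{t-r}{1+r}\Big)$.
\item[(ii)] If $(Y^k,Y^u)$ is independent of $(Y^j,Y^v)$, where $k=u$ is allowed,
then
\[
\fP(|\rho_{kj}|>t,\ |\rho_{uv}|>t)\le
J(r):=2\,Q\big((2-r)t\big)+2\,Q(t)\,Q\big((1-r)^3t\big).
\]
\end{enumerate}
\end{lem}

We can now replace $L_{n,\tau}$ by
$L'_{n,\tau}=\max_{\{k,j\}\in\Lambda}|\rho_{kj}|$.

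\begin{prop}\label{reduce}
We have $\fP(L_{n,\tau}\le t)=\fP(L'_{n,\tau}\le t)+o(1)$.
\end{prop}

\begin{proof}
The two events differ only if $A_\alpha$ occurs for some $\alpha$ in
$I_0\setminus\Lambda$ or in $I_K$. By \eqref{null} and Lemma~\ref{comp}(i), the
probability of this is at most
\[
|I_0\setminus\Lambda|\,Q(t)
+2\,|I_K|\,Q\Big(\frac{t-|\epsilon_n|}{1+|\epsilon_n|}\Big)
\le o(1)+p^{\,1+\nu-\frac12(2-|\gamma|)^2+o(1)}.
\]
Here we used \eqref{card} and Lemma~\ref{tail} with $c=1-|\gamma|/2$. Hyp~5 says
exactly that $1+\nu<\frac12(2-|\gamma|)^2$.
\end{proof}

\subsection{Poisson approximation for $L'_{n,\tau}$}

We only need the probability that no exceedance occurs. For this, the following
well-known elementary variant of the Chen--Stein bound \cite{AGG89} is enough.

\begin{lem}\label{poisson}
Let $(A_\alpha)_{\alpha\in\Lambda}$ be finitely many events, each of probability
$q$. Suppose that for each $\alpha$ there is a set
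$B_\alpha\subset\Lambda\setminus\{\alpha\}$ such that $A_\alpha$ is independent
of $\sigma(A_\beta:\beta\notin B_\alpha\cup\{\alpha\})$. Then
\[
\Big|\fP\Big(\bigcap_{\alpha\in\Lambda}A_\alpha^c\Big)-(1-q)^{|\Lambda|}\Big|
\le b_1+b_2,
\]
where $b_1=q^2\sum_{\alpha}|B_\alpha|$ and
$b_2=\sum_\alpha\sum_{\beta\in B_\alpha}\fP(A_\alpha\cap A_\beta)$.
\end{lem}

In our setting $q=Q(t)$, by \eqref{null}. We take
\[
B_\alpha=\{\beta\in\Lambda\setminus\{\alpha\}:\ d(\alpha,\beta)\le m\},
\qquad\text{where }d(\alpha,\beta)=\min_{k\in\alpha,\,u\in\beta}|k-u|.
\]
The independence assumption holds, because the two columns indexed by $\alpha$
are independent of the family of all columns at distance more than $m$ from both.

\subsubsection{Computation of $b_1$}

A pair in $B_\alpha$ has an element within distance $m$ of an element of
$\alpha$. So $|B_\alpha|\le2(2m+1)p\le6mp$, and Lemma~\ref{tail} gives
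\[
b_1\le6mp^3\,Q(t)^2=O(p^{\nu-1})\longrightarrow0.
\]

\subsubsection{Computation of $b_2$}

Let $\alpha\in\Lambda$ and $\beta\in B_\alpha$. Name their elements
$\alpha=\{k,j\}$ and $\beta=\{u,v\}$ in such a way that
$|k-u|=d(\alpha,\beta)\le m$. Since $|k-j|$ and $|u-v|$ exceed $2m$, both $|u-j|$
and $|k-v|$ exceed $m$. Hence $(Y^k,Y^u)$ is independent of $(Y^j,Y^v)$, as
Lemma~\ref{comp}(ii) requires. Also $|k-u|\le|j-v|$, which forces $j\ne v$
because $\alpha\ne\beta$. It remains to bound $r_{jv}$.
\begin{itemize}
\item If $|j-v|\ge\tau$, then $|r_{jv}|\le|\epsilon_n|$ by \eqref{model}.
\item If $|j-v|<\tau$, then $|r_{jv}|\le1-\delta$ since
$j\notin\Gamma_{p,\delta}$. In this case $|k-u|<\tau$ too, so for each $\alpha$
there are at most $4\tau^2$ such pairs $\beta$.
\end{itemize}
By Lemma~\ref{tail},
\[
J(|\epsilon_n|)=p^{-8+o(1)}+p^{-4+o(1)},\qquad
J(1-\delta)=p^{-2(1+\delta)^2+o(1)}+p^{-2-2\delta^6+o(1)}.
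\]
In each sum the second term dominates. As $\tau=p^{o(1)}$ by Hyp~2, we obtain
\[
b_2\le p^2\Big(6mp\,J(|\epsilon_n|)+4\tau^2J(1-\delta)\Big)
\le p^{\nu-1+o(1)}+p^{-2\delta^6+o(1)}\longrightarrow0.
\]

\subsection{Proof of Theorem \ref{main}}

The event in the theorem is $\{L_{n,\tau}\le t\}$. By \eqref{card} and
Lemma~\ref{tail}, $Q(t)\to0$ and $|\Lambda|\,Q(t)\to e^{-y/2}/\sqrt{8\pi}$.
Since $b_1+b_2\to0$, Proposition~\ref{reduce} and Lemma~\ref{poisson} yield
\[
\fP(L_{n,\tau}\le t)=\big(1-Q(t)\big)^{|\Lambda|}+o(1)\longrightarrow
\exp\left(-\frac{e^{-y/2}}{\sqrt{8\pi}}\right).\tag*{$\square$}
\]

\section{Proofs of technical results}\label{tech}

\subsection{Proof of Lemma \ref{tail}}

This computation is standard; compare \cite[Lemmas 4.1 and 6.2]{CJ12}. A
coordinate of a uniform point on the unit sphere of $\R^{n-1}$ has density
$\kappa_n(1-s^2)^{(n-4)/2}$ on $(-1,1)$, where
\[
\kappa_n=\frac{\Gamma(\frac{n-1}2)}{\sqrt\pi\,\Gamma(\frac{n-2}2)}
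\sim\sqrt{\frac n{2\pi}}.
\]
Let $x=c_nt$, so that $x\to0$ and $nx^2\sim4c^2\log p\to\infty$. We have
\[
-\frac{d}{ds}\,\frac{(1-s^2)^{(n-2)/2}}{s}=(n-3+s^{-2})\,(1-s^2)^{(n-4)/2},
\]
and $n-3+s^{-2}\sim n$ uniformly for $s\in[x,1]$. Integrating over $[x,1]$ gives
\begin{equation}\label{cap}
Q(x)\sim\frac{2\kappa_n}{nx}\,(1-x^2)^{(n-2)/2}
\sim\frac{(1-x^2)^{n/2}}{c\,\sqrt{2\pi\log p}}.
\end{equation}
Since $\frac n2\log(1-x^2)\sim-2c^2\log p$, the second claim follows. For the
first, take $x=t$ and $c=1$ in \eqref{cap}. Hyp~1 gives $nt^4\to0$, whence
\begin{equation}\label{level}
(1-t^2)^{n/2}\sim e^{-nt^2/2}=p^{-2}\,e^{-y/2}\sqrt{\log p}.
\end{equation}
This proves the lemma.\hfill$\square$

\subsection{Proof of Lemma \ref{comp}}

Let $S=\{\|Y^j\|\le\|Y^v\|\}$. Exchanging $j$ with $v$, and $k$ with $u$,
preserves the assumptions and the events in the lemma. It turns $S$ into an event
containing $S^c$. It is therefore enough to show that the intersection of each
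event with $S$ has probability at most half the stated bound.

The residual $W=Y^v-r_{jv}Y^j$ is centered Gaussian, with covariance
$1-r_{jv}^2>0$ times the identity, and it is independent of $Y^j$. So
$U=W/\|W\|$ is uniform on the sphere and independent of $Y^j$. For every index
$u$,
\[
\rho_{uv}=r_{jv}\,\frac{\|Y^j\|}{\|Y^v\|}\,\rho_{uj}
+\frac{\|W\|}{\|Y^v\|}\,\langle U^u,U\rangle.
\]
On $S$ the triangle inequality gives $\|W\|\le(1+r)\|Y^v\|$. Therefore
\begin{equation}\label{key}
|\rho_{uv}|\le r\,|\rho_{uj}|+(1+r)\,|\langle U^u,U\rangle|\qquad\text{on }S.
\end{equation}

(i) Take $u=j$ in \eqref{key}. On $S$, the inequality $|\rho_{jv}|>t$ implies
$|\langle U^j,U\rangle|>\frac{t-r}{1+r}$. The latter event has probability
$Q\big(\frac{t-r}{1+r}\big)$.

(ii) Observe that $r(2-r)+(1+r)(1-r)^3\le r(2-r)+(1-r)^2=1$. By \eqref{key}, the
event $S\cap\{|\rho_{kj}|>t,\ |\rho_{uv}|>t\}$ is therefore contained in
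\[
\big\{|\rho_{uj}|>(2-r)t\big\}\ \cup\
\big\{|\rho_{kj}|>t,\ |\langle U^u,U\rangle|>(1-r)^3t\big\}.
\]
The first event has probability $Q((2-r)t)$ by \eqref{null}. For the second, $W$
is jointly Gaussian with $(Y^k,Y^u,Y^j)$ and uncorrelated with it, so $U$ is
independent of this triple. Conditioning on the triple and then using
\eqref{null} gives the probability $Q(t)\,Q((1-r)^3t)$.\hfill$\square$

\subsection{Proof of Lemma \ref{poisson}}

We add the events one at a time, a standard device (compare \cite{BS89}).
Identify $\Lambda$ with $\{1,\dots,N\}$ and let
\[
D_i=\prod_{l<i}\one_{A_l^c},\qquad
D_i'=\prod_{l<i,\ l\notin B_i}\one_{A_l^c}.
\]
Then $0\le D_i'-D_i\le\sum_{l\in B_i}\one_{A_l}$. By independence,
$\E[(\one_{A_i}-q)D_i']=0$. Hence
\[
\big|\E D_{i+1}-(1-q)\,\E D_i\big|
=\big|\E[(\one_{A_i}-q)(D_i'-D_i)]\big|
\le\sum_{l\in B_i}\big(\fP(A_i\cap A_l)+q^2\big).
\]
Since $D_1=1$, we have
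\[
\E D_{N+1}-(1-q)^N=\sum_{i=1}^N(1-q)^{N-i}\big(\E D_{i+1}-(1-q)\,\E D_i\big),
\]
and this is at most $b_1+b_2$ in absolute value.\hfill$\square$

\begin{rem}
The full strength of Hyp~1 is used only in \eqref{level}. Suppose merely that
$\log p=o(n)$, and define $t>0$ by $-n\log(1-t^2)=4\log p-\log\log p+y$. Then
$t\sim2\sqrt{\log p/n}\to0$ as before, and the two ends of \eqref{level} are
equal. The rest of the proof is unchanged. So under Hyp~2--5,
\[
-n\log(1-L_{n,\tau}^2)-4\log p+\log\log p
\]
has the same Gumbel limit whenever $p\to\infty$ and $\log p=o(n)$. For
independent columns this is \cite[Theorem~1(ii)]{CJ12}.
\end{rem}

\end{document}
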